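# Strictly Masked Recurrences: Gates Are Nearly Free, the Delta Rule Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

When SMat-Attention (Anand et al., 2026) masks a token, it removes the token's write but keeps its state transition. A hidden token can therefore still decay or erase what a query reads. We ask what it costs to hide the token completely, so that each query receives the state reached on its visible tokens alone.

For SMat masks of length $T$ and fixed VC dimension $d\ge3$, the answer separates Mamba-2 from Gated DeltaNet. Nonnegative gates admit a deterministic $\varepsilon$-approximation with $\tilde O(T/\varepsilon)$ work. The delta rule needs $\Omega(T^{2-2/d})$ work in the worst case, even at constant error with two keys in the plane, and this is tight. More generally, every finite family of quadratic gradient updates has one of these two costs up to logarithms. It has the first exactly when each Hessian preserves the kernel of every other. Over all masks of VC dimension $d$, the exponent of the delta rule is exactly $2-1/d$.

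The lower bounds are unconditional for Boolean circuits with no path from a token to a query that cannot see it. For unrestricted algorithms we give a reduction from formula satisfiability.

## 1 Introduction

Masking linear attention is a problem about sums. A fast matrix-vector product for the mask gives fast masked attention (Choromanski et al., 2022), and every mask of VC dimension $d$ has such a product with cost $\tilde O(T^{2-1/d})$ after preprocessing (Anand et al., 2025). Anand et al. (2026) obtain $O(T^{2-3/d}+T)$ for SMat masks, which are built from points and hyperplanes over a finite field.

Modern recurrent layers do more than add. In Mamba-2 (Dao and Gu, 2024) each token decays the state, and under the delta rule (Schlag et al., 2021; Yang et al., 2025) it erases the content stored under its key. The SMat extensions of these models route each write to one memory but apply each transition to all memories. A token outside a query's mask can thus delete an association written by a token inside it. This leads to our question: *which recurrences remain cheap when the mask also hides the transitions?*

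The query now needs an ordered product over its row of the mask. Tokens with different addresses are interleaved in time, so they can no longer be pooled by addition. We prove the following.

1. **Gates are nearly free.** Gated recurrences can be approximated in $\tilde O(T/\varepsilon)$ work under every SMat mask. Under an arbitrary mask, their cost at fixed error is the mask's OR-circuit complexity, up to logarithms.
2. **Gradient updates obey a dichotomy.** At constant error a finite family costs either $\tilde O(T)$ or $\tilde\Theta(T^{2-2/d})$, according to a condition on kernels. One oblique pair of keys makes the delta rule expensive. Tying the forget gate to the write strength makes it cheap again.
3. **VC dimension determines the worst-case exponent.** Any recurrence under any mask of VC dimension $d$ takes $O(T^{2-1/d})$ compositions, and the delta rule attains this exponent.

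The lower bounds in this list refer to the circuit model defined next.

## 2 Preliminaries

**SMat masks.** Fix $d\ge3$ and put $D=d-1$. The first $n$ positions are distant and the others are recent, with $n$ and $T-n$ both $\Theta(T)$. Let $q=\Theta(T^{1/d})$ be prime. An *assignment* is a map $\operatorname{prof}:[n]\to\mathbb F_q^D$. The *positional* assignment sends $j$ to the base-$q$ digits of $(j-1)\bmod q^D$, while content hashing can produce any assignment.

Each recent position has a *type*, one of the $B=\Theta(q^D)$ affine hyperplanes $H_h$. We assume that all types occur. Let $J_h=\{j\le n:\operatorname{prof}(j)\in H_h\}$. The rows of the mask are
$$S_i=[i]\quad(i\le n),\qquad S_i=J_{\operatorname{type}(i)}\cup(n,i]\quad(i>n).$$

**Strict masking.** Token $j$ is an affine map $f_j(w)=A_jw+z_j$ on $\mathbb R^r$ with $\|A_j\|\le1$. Matrix-valued states are handled one column at a time. For $J=\{j_1<\dots<j_s\}$, write
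$$f_J=f_{j_s}\circ\dots\circ f_{j_1},\qquad w(J)=f_J(0).$$
The *strictly masked recurrence* returns $w(S_i)$ for every row $i$.

For SMat it is enough to compute the *type table* $U_h=w(J_h)$. Indeed, $w(S_i)=f_{(n,i]}(U_{\operatorname{type}(i)})$ for $i>n$. The remaining work is constant per token, the cache has $B+O(1)$ states, and errors do not grow. Conversely, the outputs equal the table when all recent tokens are identity maps.

**Precision.** The parameters $d$ and $r$ are constants, and $\tilde O$ hides powers of $\log T$. Inputs and outputs are fixed-point numbers with $C\log T$ bits, and $T^{-O(1)}\le\varepsilon\le1$. All matrix products below have bounded norm, so rounding is negligible when the constant $C$ is large enough.

**Mask-respecting circuits.** A Boolean circuit of fan-in two *respects* a mask if no directed path joins an input bit of token $j$ to an output bit of row $i$ when $j\notin S_i$. The circuit may depend on the mask and may use any encoding or approximation. Prefix scans and the additive SMat algorithm have this wiring. Algorithms that include hidden tokens and cancel them later do not.

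Every algorithm in Theorems 1–4 gives a mask-respecting circuit of the stated size, up to logarithms. Circuits are deterministic unless stated otherwise.

## 3 Strictly Masked Recurrences

### 3.1 Exact evaluation

We begin with bounds that use only associativity.

**Theorem 1 (Exact evaluation).** *Any strictly masked recurrence can be evaluated with*

1. *$O(T^{2-1/d})$ compositions for any mask of VC dimension at most $d$, where $d\ge2$, after preprocessing the mask;*
2. *$O(T^{2-2/d})$ compositions for any SMat mask;*
3. *$O(T^{1+1/d})$ compositions for the positional assignment.*

*For a uniformly random assignment, an algorithm that only composes black-box maps needs $\Omega(T^{2-2/d})$ compositions in expectation.*

The proof is in Appendix C. By the last statement, a faster algorithm for content hashing must use the structure of the recurrence.

### 3.2 Gating

For $x\in\mathbb R_{\ge0}^T$ and $J\subseteq[T]$, let $X_J(t)=\sum_{j\in J,\,j\ge t}x_j$. A vector $\hat x\ge0$ is an *$\eta$-sketch of $x$ on $J$* if
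$$(1-\eta)X_J(t)\le\sum_{j\ge t}\hat x_j\le X_J(t)\qquad\text{for all }t.$$
Sketches on disjoint sets can be added, however the sets interleave. They can also be made sparse by rounding their suffix sums. We sketch the writes and the log-gates separately, and then run the recurrence on the sketches.

Let $w^+(J)$ be the state obtained when each $z_j$ is replaced by its entrywise absolute value. Let $\operatorname{OR}(M)$ be the least number of binary unions needed to build all rows of a mask $M$ from singletons.

**Theorem 2 (Gated recurrences).** *Let every $A_j$ be diagonal with entries in $[0,1]$, and fix $c>0$. Estimates satisfying*
$$|\hat w(S_i)-w(S_i)|\le\varepsilon\,w^+(S_i)+T^{-c}$$
*entrywise for all $i$ can be computed*

1. *deterministically in $\tilde O(T/\varepsilon)$ work for every SMat mask;*
2. *with high probability by a randomized circuit of size $\tilde O((\operatorname{OR}(M)+T)/\varepsilon^2)$ for every mask $M$.*

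*For $\varepsilon\le1/2$, every mask-respecting circuit with this guarantee, even a randomized one, has size at least $\operatorname{OR}(M)-\tilde O(T)$.*

In kernel attention with nonnegative features and values in $[-1,1]$, the normalizer dominates $w^+$. The normalized outputs then have error $O(\varepsilon)$ whenever the normalizers are at least $T^{-O(1)}$.

The method extends to noncommuting transitions, provided each token forgets in proportion to how far it can move the state.

**Theorem 3 (Damped recurrences).** *Let $1\le\kappa\le T$. Suppose each token comes with $\gamma_j\in[0,1]$ such that*
$$\|A_j\|\le1-\gamma_j,\qquad\|I-A_j\|\le\kappa\gamma_j,\qquad\|z_j\|\le\gamma_j.$$
*Then the type table can be computed to additive error $\varepsilon$ in $\tilde O(\kappa^2T/\varepsilon)$ deterministic work.*

A Gated DeltaNet token has $A=a(I-\beta kk^\top)$ and $z=\beta vk$, with $\|k\|=1$, $|v|\le1$ and $a,\beta\in[0,1]$. If we impose $\beta\le\kappa(1-a)$, then Theorem 3 applies to $w/\kappa$ with $\gamma=1-a$ and constant $1+\kappa$. The cost is $\tilde O(\kappa^3T/\varepsilon)$.

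Theorems 2 and 3 are proved in Appendix C.

### 3.3 The delta rule

Let $\mathcal G$ be a finite set of symmetric matrices with $0\preceq G\preceq I$. A *$\mathcal G$-token* $(G,\beta,v)$ is the gradient step
$$w\mapsto w-\beta G(w-v),\qquad G\in\mathcal G,\quad\beta\in[0,1],\quad\|v\|\le1.$$
Diagonal matrices $G$ give gates, and $G=kk^\top$ gives the delta rule with unit key $k$. Call $\mathcal G$ *compatible* if $G'(\ker G)\subseteq\ker G$ for all $G,G'\in\mathcal G$.

**Theorem 4 (Dichotomy).**

1. *If $\mathcal G$ is compatible, then for every assignment the type table can be computed to additive error $\varepsilon$ in $\tilde O(T/\varepsilon)$ deterministic work.*
2. *Otherwise, there are a constant $\varepsilon_0(d,\mathcal G)>0$ and an explicit assignment for which every mask-respecting circuit with error $\varepsilon_0$ has size $\Omega(T^{2-2/d}/\log T)$. If $\mathcal G$ consists of projections, the bound is $\Omega(T^{2-2/d})$.*

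A set of keys is compatible exactly when any two are parallel or orthogonal. Two oblique keys in $\mathbb R^2$ therefore make it optimal, up to logarithms, to run every type separately. Noncommutativity alone does not cause this, since every finite family of positive definite matrices is compatible. The hardness arises when one direction can be reset while it leaks into another direction that the reset preserves.

The hard assignment uses only $Dq$ profiles, but each of its coordinates cycles uniformly through $\mathbb F_q$. The coordinatewise load balancing of Anand et al. (2026) therefore does not exclude it.

**Theorem 5 (Sharpness).** *The following bounds hold for mask-respecting circuits.*

1. *For the assignment of Theorem 4, the delta rule with arbitrary unit keys in $\mathbb R^2$ needs size $\Omega(T^{2-2/d})$ at additive error $1$.*
2. *For every $d\ge2$, there is a causal mask of VC dimension $d$ on which the same task needs size $\Omega(T^{2-1/d})$.*
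3. *For the assignment of Theorem 4, the scalar gate $w\mapsto(1-\beta)w+\beta v$ needs size $\Omega(T^{2-2/d})$ at error $T^{-d}$.*

By the third bound, the factor $1/\varepsilon$ in Theorem 2(1) cannot be made polylogarithmic in this model. Theorem 4(1) is proved in Appendix C, and the lower bounds are proved in Appendix D.

### 3.4 Unrestricted algorithms

**Theorem 6 (Reduction from formula satisfiability).** *Fix $\alpha\ge0$ and let*
$$\theta=\min\{2-2/d,\ \tfrac32(1-1/d)+\alpha\}.$$
*Consider the delta rule with $r=7$ and $\beta\in\{0,1\}$. Suppose a randomized algorithm, after polynomial-time preprocessing of the assignment, computes the type table to error $T^{-\alpha}$ in time $O(T^{\theta-\eta})$, where $0<\eta\le\theta-1$. Then, for some $\eta'>0$, satisfiability of polynomial-size Boolean formulas on $\nu$ variables can be decided in randomized time $O(2^{(1-\eta')\nu})$.*

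*If $\beta=2$ is also allowed, the same holds with error $1/3$ and $\theta=2-2/d$.*

The proof is in Appendix E. The conclusion concerns general formulas, as in Abboud et al. (2016). This distinction matters because subexponential algorithms for bounded-width CNFs were announced in October 2026 (see the account in Chukhin, 2026). We know of no algorithm for general formulas with the running time above.

## 4 Conclusion and Future Work

Hiding a token's transition costs only logarithmic factors for gated layers at fixed accuracy. For the delta rule it removes the whole benefit of pooling tokens by profile, unless forgetting is tied to writing.

Our unconditional bounds for the delta rule concern deterministic mask-respecting circuits and a worst-case assignment. For random assignments we prove only the black-box bound. For unrestricted algorithms with $\beta\le1$ and constant error, a gap remains between the conditional exponent $\frac32(1-1/d)$ and the upper bound $2-2/d$. We have run no experiments, and whether strict masking improves trained models is open.

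## References

- A. Abboud, T. Hansen, V. Vassilevska Williams, R. Williams. Simulating branching programs with edit distance and friends. STOC, 2016.
- E. Anand, A. Ateyeh, A. Wang, M. Soljačić. SMat-Attention: Structured long-context sequence modeling. arXiv:2609.36062, 2026.
- E. Anand, J. van den Brand, R. McCarty. The structural complexity of matrix-vector multiplication. arXiv:2502.21240, 2025.
- L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. JCSS, 1992.
- D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. JCSS, 1989.
- I. Bouyukliev, S. Bouyuklieva, T. Maruta, P. Piperkov. Characteristic vector and weight distribution of a linear code. Cryptography and Communications, 2021.
- K. Choromanski et al. From block-Toeplitz matrices to differential equations on graphs. ICML, 2022.
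- N. Chukhin. Exhaustive search is hard to beat in constant depth for Hyperclique and Orthogonal Vectors. arXiv:2611.06231, 2026.
- E. Cohen. Size-estimation framework with applications to transitive closure and reachability. JCSS, 1997.
- T. Dao, A. Gu. Transformers are SSMs. ICML, 2024.
- M. Datar, A. Gionis, P. Indyk, R. Motwani. Maintaining stream statistics over sliding windows. SIAM J. Comput., 2002.
- J. Du et al. MoM: Linear sequence modeling with mixture-of-memories. 2026.
- R. Gill, S. Johansen. A survey of product-integration with a view toward application in survival analysis. Ann. Statist., 1990.
- R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR, 2025.
- A. Kulikov, I. Mikhailin, A. Mokhov, V. Podolskii. Complexity of linear operators. arXiv:1812.11772, 2018.
- W. Merrill, H. Jiang, Y. Li, A. Lin, A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.
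- A. Rao, A. Yehudayoff. Simplified lower bounds on the multiparty communication complexity of disjointness. CCC, 2015.
- I. Schlag, K. Irie, J. Schmidhuber. Linear transformers are secretly fast weight programmers. ICML, 2021.
- S. Yang, J. Kautz, A. Hatamizadeh. Gated delta networks. ICLR, 2025.

**Outline of the Appendices.**

- Appendix A discusses related work.
- Appendix B proves three auxiliary lemmas.
- Appendix C analyzes the algorithms.
- Appendix D proves the circuit lower bounds.
- Appendix E gives the reduction from formula satisfiability.

## A Related Work

**Structured masks.** The closest results are those of Anand et al. (2025, 2026). Their algorithms reorder or subtract summands, so they do not evaluate strictly masked recurrences. Theorem 1(1) recovers the exponent of the earlier paper by Four-Russians tabulation, and Theorem 5(2) shows that it is optimal for the delta rule. We make no such claim for additive attention. Mixture-of-Memories (Du et al., 2026) does hide transitions, but it sends each token to only a few memories. An SMat token belongs to $\Theta(q^{d-2})$ types.

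**Noncommutative operators.** Kulikov et al. (2018) study products along the rows of a Boolean matrix over a semigroup. For matrices with linearly many zeros, they separate the commutative and noncommutative cases by an inverse-Ackermann factor. Their bound concerns exact semigroup operations. Theorems 4 and 5 give polynomial separations and allow approximation and arbitrary bit operations.

**Expressiveness of the delta rule.** Grazzi et al. (2025) use $\beta=2$ to track permutations, and Merrill et al. (2026) simulate weighted automata with DeltaNet. Appendix E uses the former idea. Its replacement of a rotation by many nearby projections is the familiar Zeno effect.

**Tools.** Lemma 1 is a standard coordinate-by-coordinate transform; compare Bouyukliev et al. (2021). The sketches in Lemma 2 adapt exponential histograms (Datar et al., 2002) and least-element lists (Cohen, 1997). The perturbation estimate for Theorem 3 is a discrete form of the continuity of product integrals (Gill and Johansen, 1990). Lemma 3 follows the discrepancy-and-polynomials approach of Sherstov and of Rao and Yehudayoff (2015).

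## B Auxiliary Lemmas

**Lemma 1 (Slicing).** *There are families $\mathcal F_0,\dots,\mathcal F_D$ of subsets of $\mathbb F_q^D$, each of size at most $2q^D$, such that $\mathcal F_0$ consists of the points and $\mathcal F_D$ contains all hyperplanes. The value of coordinate $i$ partitions each member of $\mathcal F_i$ into at most $q$ members of $\mathcal F_{i-1}$.*

*Proof.* Let $\mathcal F_i$ consist of the nonempty sets $\{x\in\mathbb F_q^i:a^\top x=b\}\times\{y\}$, where $y\in\mathbb F_q^{D-i}$ and $a=0$ is allowed. There are $(1+q+\dots+q^i)q^{D-i}\le2q^D$ of them. Fixing $x_i$ leaves one affine equation in the first $i-1$ coordinates. ∎

**Lemma 2 (Sketching).** *Let $x\ge0$ have $O(\log T)$-bit entries.*

1. *For any assignment, $\eta$-sketches of $x$ on all $J_h$, each with $\tilde O(1/\eta)$ nonzeros, can be computed deterministically in $\tilde O(T/\eta)$ work.*
2. *For any mask $M$, $\eta$-sketches on all rows, each with $\tilde O(1/\eta^2)$ nonzeros, can be computed with high probability by a circuit of size $\tilde O((\operatorname{OR}(M)+T)/\eta^2)$.*

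*Proof.* Scale $x$ to have integer entries.

(1) To *compress* a vector, round each suffix sum down to its $\ell$ leading binary digits and take consecutive differences. Rounding is monotone, so the result is nonnegative. It has $O(2^\ell\log T)$ nonzeros, and each suffix sum retains a fraction at least $1-2^{1-\ell}$.

Take $\ell=\lceil\log_2(2d/\eta)\rceil$. First compress the restriction of $x$ to each profile. Then, for $i=1,\dots,D$ and each member of $\mathcal F_i$, add the vectors of its slices and compress. There are $d$ rounds of compression, and $(1-\eta/d)^d\ge1-\eta$. At most $2Dq^{D+1}=O(T)$ sparse vectors are read.

(2) For each $x_j>0$, draw an independent exponential clock $Y_j$ of rate $x_j$. For a set $J$, list those $j\in J$ whose clock is smaller than every later clock in $J$. The list of a union is determined by the lists of its two parts, even if they overlap.

Index $j$ is listed with probability $x_j/X_J(j)$, and these probabilities sum to $O(\log T)$. The listing events are independent, because the minimum of independent exponentials is independent of their relative order. By a Chernoff bound, all lists in an optimal union circuit have length $O(\log T)$ with high probability.

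The list determines $\min_{j\in J,\,j\ge t}Y_j$, which is exponential with rate $X_J(t)$. Average this minimum over $O(\eta^{-2}\log T)$ independent copies. With high probability, for all rows and all $t$ with $X_J(t)>0$, the average is within a factor $1\pm\eta/3$ of $1/X_J(t)$. Divide $1-\eta/3$ by the average, taking $0$ when no clock remains. The result is nonincreasing in $t$, and its differences form the required sketch.

In both parts, sorting networks implement the merges with polylogarithmic overhead. Each set uses only its own tokens, so the circuits respect the mask. ∎

In the *number-on-the-forehead* model, $p$ players write on a shared board, and player $i$ sees every input except $x_i$. The transcript determines the answer.

**Lemma 3 (Estimating an intersection).** *For each $p\ge2$ there is $c_p>0$ such that any deterministic protocol estimating*
$$I(x)=\sum_{t=1}^N\prod_{i=1}^px_{i,t},\qquad x_1,\dots,x_p\in\{0,1\}^N,$$
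*to within $c_pN$ communicates $\Omega(N)$ bits.*

*Proof.* The inputs producing a given transcript have an indicator $\chi=\prod_i\chi_i$, where $\chi_i\in\{0,1\}$ does not depend on input $i$. Let $g(a)=(-1)^{I(a)}$ for $a\in(\{0,1\}^b)^p$. The discrepancy bound of Babai et al. (1992) states that, for uniform $a$ and any such $\chi$,
$$|\mathbb E[\chi g]|\le\delta:=(1-2^{1-p})^{b/2^p}.$$
Choose the constant $b$ so that $1/\delta\ge2^{16}+1$.

Give the players $m$ independent instances, with signs $g_1,\dots,g_m$, and let $Y$ count the negative signs. A product of $s$ signs is an instance of the same function with length $bs$. Fixing the other instances gives $|\mathbb E[\chi\prod_{t\in S}g_t]|\le\delta^{|S|}$ for all $S\subseteq[m]$. Hence
$$R(\zeta)=\mathbb E\Big[\chi\prod_{t=1}^m(1+\zeta g_t)\Big]\quad\text{satisfies}\quad|R(\zeta)|\le(1+\delta|\zeta|)^m\quad(\zeta\in\mathbb C).$$

Suppose $Y\ge m/8$ throughout the support of $\chi$. Then $R(\zeta)=(1-\zeta)^{\lceil m/8\rceil}Q(\zeta)$ for a polynomial $Q$. The maximum principle on the disk $|\zeta|\le1/\delta$ gives
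$$\mathbb E\chi=Q(0)\le2^m\cdot2^{-16\lceil m/8\rceil}\le2^{-m}.$$

Since $\mathbb EY\ge(1-\delta)m/2$ and $Y\le m$, we have $\Pr[Y\ge m/4]\ge1/4$. Suppose a protocol estimates $Y$ to within $m/16$. A transcript that occurs for some input with $Y\ge m/4$ then has $Y\ge m/8$ on all its inputs. There are thus at least $2^{m-2}$ transcripts.

Finally, $Y$ is itself an intersection size. Create one coordinate for each pair $(t,a)$ with $g(a)=-1$, and let $x_{i,(t,a)}$ indicate that the $i$th input of instance $t$ equals $a_i$. Take $m=\lfloor N/2^{bp}\rfloor$, pad with zeros, and set $c_p=2^{-bp-5}$. ∎

## C Tabulation Proofs

### Proof of Theorem 1

(1) By the Sauer–Shelah lemma, the rows have at most $\min\{T,(\ell+1)^d\}$ distinct traces on an interval of length $\ell$. Compute the map of each trace on each dyadic interval by composing the maps of its two halves. The total is
$$\sum_{\ell=1,2,4,\dots}\lceil T/\ell\rceil\min\{T,(\ell+1)^d\}=O(T^{2-1/d}),$$
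since the terms decay geometrically on both sides of $\ell=T^{1/d}$.

(2) Each point lies on $B/q$ hyperplanes, so $\sum_h|J_h|=nB/q=O(T^{2-2/d})$.

(3) Let coordinate $D$ be the most significant digit. Within one period of $q^D$ positions, the slices in Lemma 1 occur one after another. Composing them in order costs $O(q^d)$ per period, and there are $O(q)$ periods.

For the last statement, cut $J_h$ into disjoint windows of $D$ consecutive elements. Given $J_h$, its profiles are independent and uniform on $H_h$, so each window affinely spans $H_h$ with probability $1-O(1/q)$. Charge each spanning window to the lowest node containing it in the composition tree of $f_{J_h}$.

That node splits inside the window, so distinct windows are charged to distinct nodes. Its profiles span $H_h$, so no other type uses it. The expected number of charged nodes is $\Omega(Bn/q)$. ∎

### Proof of Theorem 2

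Consider one coordinate and a set $J$. By treating positive and negative parts separately, assume $z\ge0$. Write the gates as $e^{-\gamma_j}$, replacing zero gates by a sufficiently small inverse polynomial. Set $z_j=\gamma_j=0$ outside $J$.

Take $\eta$-sketches $\hat z$ and $\hat\gamma$ with $\eta\le1/2$, and let $\Gamma$ and $\hat\Gamma$ be the suffix sums of $\gamma$ and $\hat\gamma$. Define
$$w=\sum_jz_je^{-\Gamma(j+1)},\qquad w'=\sum_jz_je^{-\hat\Gamma(j+1)},\qquad\hat w=\sum_j\hat z_je^{-\hat\Gamma(j+1)}.$$
Here $w=w(J)$, and one pass over the sketches computes $\hat w$.

The function $j\mapsto e^{-\hat\Gamma(j+1)}$ is positive and nondecreasing, so it is a nonnegative combination of indicators of suffixes. Therefore $(1-\eta)w'\le\hat w\le w'$. Separating the terms with $\Gamma(j+1)\le\Lambda$ from the others gives
$$w\le w'\le e^{\eta\Lambda}w+e^{-\Lambda/2}\sum_jz_j.$$
Choose $\Lambda=\Theta(\log T)$ so that the last term is at most $T^{-c}/4$, and set $\eta=\varepsilon/(2\Lambda)$. Then $|\hat w-w|\le\varepsilon w+T^{-c}/4$. Lemma 2 gives both work bounds. For SMat, applying the recent tokens preserves the error guarantee.

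For the lower bound, let $j\in S_i$, set all gates to $1$, and set all other writes to $0$. Output $i$ must distinguish $z_j=0$ from $z_j=1$, so a path joins token $j$ to it. Reachability in the circuit is therefore exactly $M$. Replacing all gates by unions and joining the $O(\log T)$ output bits of each row builds every row of $M$. ∎

### Proof of Theorem 3

Fix $h$ and treat tokens outside $J_h$ as identities with $\gamma_j=0$. In homogeneous coordinates, token $j$ is $I+E_j$, where
$$E_j=\begin{pmatrix}A_j-I&z_j\\0&0\end{pmatrix},\qquad\|E_j\|\le2\kappa\gamma_j.$$
Each $f_j$ preserves the unit ball. Hence $P_{t,s}=(I+E_t)\cdots(I+E_{s+1})$ has norm at most $2$.

Apply Lemma 2(1) to $\gamma$ and to the positive and negative parts of each entry of $E$. This gives $\hat\gamma$ and a sequence $\hat E_j$ with $\tilde O(1/\eta)$ nonzero terms. Define $\hat P_{t,s}$ from $\hat E$, and define $\Gamma,\hat\Gamma$ as before.

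**Truncation.** Let $\Lambda=1+\ln(2/\varepsilon)$. Let $\tau$ be the largest index with $\hat\Gamma(\tau)\ge\Lambda$, or $1$ if there is none. Dropping the tokens before $\tau$ changes $U_h$ by at most $e^{-\Lambda}\le\varepsilon/2$. Also $\Gamma(\tau)\le1+2\Lambda$ when $\eta\le1/2$. Thus, for a constant $C=C(r)$ and every interval $W\subseteq[\tau,n]$,
$$\sum_{j\ge\tau}(\|E_j\|+\|\hat E_j\|)\le V:=C\kappa\Lambda,\qquad\Big\|\sum_{j\in W}(\hat E_j-E_j)\Big\|\le\eta V.$$

**Perturbation.** Fix $s\ge\tau-1$ and put $R_j=\sum_{s<l\le j}(\hat E_l-E_l)$. Telescoping and summing by parts,
$$\begin{aligned}\hat P_{t,s}-P_{t,s}&=\sum_{j=s+1}^tP_{t,j}(\hat E_j-E_j)\hat P_{j-1,s}\\&=R_t\hat P_{t-1,s}+\sum_{j=s+1}^{t-1}P_{t,j+1}(E_{j+1}R_j-R_j\hat E_j)\hat P_{j-1,s}.\end{aligned}$$
If $\|\hat P_{j,s}\|\le3$ for all $s\le j<t$, the right side has norm at most $3\eta V(1+2V)$. Choose $\eta=\Theta(\varepsilon/V^2)$ so that this is at most $\varepsilon/2$. Then $\|\hat P_{t,s}\|\le3$ as well, and the estimate holds for all $t$ by induction.

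The first $r$ entries of the last column of $\hat P_{n,\tau-1}$ are therefore within $\varepsilon$ of $U_h$. The total work is $\tilde O(T/\eta)$. ∎

### Proof of Theorem 4(1)

A symmetric matrix that preserves $\ker G$ commutes with the orthogonal projection $\Pi_G$ onto $\ker G$. Each $\Pi_{G'}$ is a polynomial in $G'$, so these projections commute with one another. Their joint eigenspaces are invariant under $\mathcal G$, and on each of them every $G$ is either zero or positive definite.

Let $\lambda$ be the least positive eigenvalue of a member of $\mathcal G$, and fix a joint eigenspace. Put $\gamma=0$ for tokens whose matrix vanishes there, and $\gamma=\lambda\beta$ for the others. The rescaled state $\lambda w$ then satisfies the hypotheses of Theorem 3 with $\kappa=1/\lambda$. ∎

## D Circuit Lower Bounds

A *$(p,q,L)$-grid* consists of tokens $(s,i,y)$ in lexicographic order, with *step* $s\in[L]$, *owner* $i\in[p]$, and one of $q$ *slots* $y$. A mask *contains* the grid if, for every tuple of slots $\mathbf y=(y_1,\dots,y_p)$, some row sees exactly the grid tokens $(s,i,y_i)$, over all $s$ and $i$. We fix all tokens outside the grid to the identity.

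**Lemma 4 (Circuits give protocols).** *Suppose a circuit of size $\Sigma$ respects a mask containing a $(p,q,L)$-grid, where $p\ge2$. Then for some $\mathbf y$, the output of row $\mathbf y$ can be computed with $2\Sigma/q^p+O(\log T)$ bits of communication, with owner $i$'s tokens on the forehead of player $i$.*

*Proof.* Label each node of the circuit by the set of owner-slot pairs whose tokens have a path to it. Call a node *$\mathbf y$-private* if its label is exactly $\{(i,y_i):i\in[p]\}$. No input is private, and a gate is private for at most one tuple. Some $\mathbf y$ therefore has at most $\Sigma/q^p$ private gates.

Consider a node that is not $\mathbf y$-private but feeds a $\mathbf y$-private gate or is an output of row $\mathbf y$. Since the circuit respects the mask, its label is a proper subset of $\{(i,y_i):i\in[p]\}$. A player missing from the label can evaluate it. The players announce all these values, after which everyone can evaluate the private gates and the outputs. ∎

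**Lemma 5 (Masks containing grids).** *Some SMat mask contains a $(D,q,L)$-grid with $q^DL=\Theta(T^{2-2/d})$. For each $d\ge2$, some causal mask of VC dimension $d$ contains a $(d,q,L)$-grid with $q^dL=\Theta(T^{2-1/d})$. In both cases $L=\Theta(T^{1-1/d})$.*

*Proof.* For SMat, let $L=\lfloor n/(Dq)\rfloor$ and identify the slots with $\mathbb F_q$. Let $o_i=e_i$ for $i<D$ and $o_D=0$, and assign
$$\operatorname{prof}(s,i,y)=o_i+y\mathbf 1.$$
Given $\mathbf y$, put $b=y_D$ and $a_i=y_D-y_i$ for $i<D$, and choose $a_D$ so that $a^\top\mathbf 1=1$. The hyperplane $a^\top x=b$ contains $o_i+y\mathbf 1$ exactly when $y=y_i$.

For the second mask, take $q=\lfloor(T/2)^{1/d}\rfloor$ and place the longest possible grid in the first half of the sequence. Every row sees its own position. In addition, $q^d$ rows in the second half see the grid tokens of one tuple each. The $d$ tokens $(1,i,1)$ are shattered.

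Suppose $d+1\ge3$ columns were shattered. Each lies in several rows, so all are grid tokens. They also lie in a common row, so two share an owner and a slot. Any row containing one of these two and a third column contains the other as well, a contradiction. ∎

By Lemmas 3–5, it remains to make the output of a row estimate $I(x)$, with owner $i$'s tokens depending only on $x_i$. Any token left unspecified below has $\beta=0$.

### Proof of Theorem 4(2)

Choose $G,G'\in\mathcal G$ with $G'(\ker G)\not\subseteq\ker G$, and let $\Pi$ project onto $\ker G$. This kernel has an orthonormal basis of eigenvectors of $\Pi G'\Pi$, and $G'$ maps one of them, $e$, outside the kernel. Thus
$$G'e=\mu e+\sigma u,\qquad\mu\in[0,1],\quad\sigma>0,$$
where $u$ is a unit vector in the range of $G$.

For $v$ in that range, $K$ or more copies of the token $(G,1,v)$ approximate the map
$$\operatorname{set}(v):w\mapsto\Pi w+v.$$
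All states have norm $O(T)$, so some $K=O(\log T)$ makes the error at most $T^{-2}$. All maps are nonexpansive, so these errors total $o(1)$. If $G$ is a projection, $K=1$ is exact.

Divide the steps into $N=\lfloor L/(2K+1)\rfloor$ blocks, and let $\rho=1-\mu/N$. Block $t$ does the following.

1. Owner 1 performs $\operatorname{set}(\rho^tu)$.
2. During the next $K$ steps, each owner $i$ with $x_{i,t}=0$ plays $(G,1,0)$.
3. Owner 1 plays $(G',1/N,0)$.

The first two stages preserve $\xi=\langle e,w\rangle$ and leave $\langle u,w\rangle=\rho^t\prod_ix_{i,t}$. Since $\langle e,G'w\rangle=\mu\xi+\sigma\langle u,w\rangle$, the third stage gives
$$\xi_t=\rho\,\xi_{t-1}-\frac\sigma N\rho^t\prod_ix_{i,t},\qquad\text{so}\qquad\xi_N=-\sigma\rho^N\,\frac{I(x)}N.$$

For $N\ge2$ we have $\rho^N\ge1/4$. An output with error $\varepsilon_0=\sigma c_D/8$ therefore determines $I(x)$ to within $c_DN$ for large $T$. Lemmas 3 and 4 give $2\Sigma/q^D+O(\log T)=\Omega(N)$, and hence $\Sigma=\Omega(T^{2-2/d}/K)$. ∎

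### Proof of Theorem 5

(1) and (2). Let $e,u$ be an orthonormal basis of $\mathbb R^2$. Repeat the preceding construction with $G=uu^\top$, $K=1$ and $\rho=1-1/N$. In the third stage, use $\beta=1$ and the key
$$k=N^{-1/2}e+(1-1/N)^{1/2}u.$$
The same calculation gives $\xi_N=-\rho^N\frac{\sqrt{N-1}}N\,I(x)$. Error $1$ therefore determines $I(x)$ to within $O(\sqrt N)$. Apply Lemmas 3 and 4 to the two masks of Lemma 5.

(3) Use $N=\lfloor L/3\rfloor$ blocks of three steps, and let $\rho=1-1/N$. Block $t$ does the following.

1. Each owner $i$ plays $\beta=(1-x_{i,t})/N$ and $v=0$.
2. Owner 1 plays $\beta=1/N$ and $v=\rho^{dt}$.
3. Each owner $i$ plays $\beta=x_{i,t}/N$ and $v=0$.

Every block multiplies its incoming state by $\rho^d$, whatever $x$ is. The final state is therefore
$$\frac{\rho^{dN}}N\sum_{t=1}^N\prod_{i=1}^D\Big(1-\frac{x_{i,t}}N\Big).$$
Expand the product. For each proper subset $W\subset[D]$, some player can announce $\sum_t\prod_{i\in W}x_{i,t}$ with $O(\log N)$ bits. The remaining term is $I(x)$ times a coefficient of magnitude at least $(4N)^{-d}$. Since $N=o(T)$, error $T^{-d}$ determines $I(x)$, and Lemmas 3 and 4 apply. ∎

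## E Proof of Theorem 6

By formula balancing and Barrington's theorem, a formula of size $\operatorname{poly}(\nu)$ can be converted in polynomial time into $\ell=\operatorname{poly}(\nu)$ instructions. Each instruction reads one variable and applies one of two permutations of $[5]$. Their product is the cycle $(1\,2\,3\,4\,5)$ if the formula is true and the identity otherwise.

Take $T=\lceil2^{\gamma\nu}\rceil$, with $\gamma>0$ so small that $T^2\le2^\nu$ and preprocessing takes time $O(2^{\nu/2})$. Use the SMat grid of Lemma 5. Give each owner $\lfloor\log_2q\rfloor$ variables, whose values are the low-order bits of its slot. The rows then cover all $\Theta(T^{1-1/d})$ settings of these variables.

Call a setting of the remaining variables a *candidate*. Once a candidate is fixed, each instruction can be executed by a single owner, whose tokens depend only on their slot.

**Moving a coordinate.** Let $K=32\ell$. For $s=0,\dots,K$, apply the token with $\beta=1$, value $0$ and key
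$$-\sin\Big(\frac{s\pi}{2K}\Big)e_i+\cos\Big(\frac{s\pi}{2K}\Big)e_j.$$
This sequence sends $(w_i,w_j)$ to $(0,\rho w_i)$, where $\rho=\cos^K(\pi/2K)\ge1-2/K$.

Three such moves, with coordinate 6 as a spare, transpose two coordinates and retain a fraction at least $\rho^2$ of each. An instruction needs at most four transpositions. Starting from $e_1$, the program thus ends at a multiple of $e_2$ if it accepts and a multiple of $e_1$ otherwise. The multiplier is at least $\rho^{8\ell}\ge1/2$.

**Accumulating acceptances.** A block first sets coordinates $1,\dots,5$ to $(1,0,0,0,0)$, using the keys $e_1,\dots,e_5$. It then runs the program for one candidate. Finally, it applies $\beta=1$ with value $0$ and key $N^{-1/2}e_7-(1-1/N)^{1/2}e_2$, where $N=\Theta(L/\ell^2)$ is the number of blocks. This last token updates
$$w_7\leftarrow\Big(1-\frac1N\Big)w_7+\frac{\sqrt{N-1}}N\,w_2.$$
For $N\ge4$, each accepting block contributes at least $1/(10\sqrt N)$ to the final value of $w_7$. Rejecting blocks contribute zero.

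Repeat each candidate in $R=\lceil30T^{-\alpha}\sqrt N\rceil$ blocks. A row then has $w_7\ge3T^{-\alpha}$ if it accepts some candidate, and $w_7=0$ otherwise. One call to the algorithm tests
$$\Theta(T^{1-1/d})\,\lfloor N/R\rfloor=T^{\theta-o(1)}$$
truth assignments, and its input takes $\tilde O(T)$ time to write. Repeating each call $\operatorname{poly}(\nu)$ times makes its failure probability negligible. The total time is $2^\nu T^{-\eta+o(1)}+O(2^{\nu/2})$, which proves the first claim.

**Reflections.** With $\beta=2$, value $0$ and key $(e_i-e_j)/\sqrt2$, one token is an exact transposition. Write $e_1$ once. Take a batch of $\Theta(L/\ell)$ candidates, keep each independently with probability $1/2$, and concatenate their programs.

A row ends at $e_1$ exactly when the number of kept candidates it accepts is divisible by $5$. Otherwise it ends at another basis vector. If the row accepts some candidate in the batch, the second outcome has probability at least $1/2$, and error $1/3$ suffices to detect it. Each call now tests $T^{2-2/d-o(1)}$ truth assignments, and the same accounting applies. ∎
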